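# A Sharp k-Rank Condition for Identifying Individualized Multilayer Tensor Decompositions from Many Subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The individualized multilayer tensor model of Tang, Bi and Qu writes each subject's $D$-way image as a combination of $R$ shared rank-one layers plus an individualized rank-one layer orthogonal to them. Their identifiability condition is $\sum_d k_d\ge 2R+n+D$, where $k_d$ is the k-rank of the shared and individualized mode-$d$ factors of $n$ subjects. We determine how far this condition can be weakened when $n\ge 3D^2R^2$ and any $R$ of the subjects have linearly independent weight vectors. In that setting, the k-ranks guarantee uniqueness if and only if
$$\sum_d k_d-\max_d k_d\ \ge\ R+D-1 .$$
For equal k-ranks and large $D$, this admits nearly twice as many shared layers as Kruskal's bound. The gain comes from orthogonality: the statement is false without that constraint, and it is also false with only $R+1$ subjects. Whenever the inequality fails, we construct a continuum of decompositions of the same images, for any number of modalities and arbitrarily many subjects. For almost all weights, $R\ge2$ and sufficiently many subjects, the sharp condition drops further to Kruskal's condition for the model with no individualized layers.

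## 1. Introduction

Biomedical images often combine a background common to a population with signals whose location varies among subjects. Motivated by optical imaging of breast cancer, Tang, Bi and Qu (2019) model the background by $R$ shared rank-one tensors, and the subject's own signal by one further rank-one tensor orthogonal to them. The weights and factors of these layers are then used to predict disease status. These features are meaningful only if the images determine them, and the consistency theorem for the prediction stage assumes that they do.

The guarantee given for this purpose is their Proposition 1. It takes a group of $n$ subjects and the k-rank $k_d$ of their $R+n$ shared and individualized factors in each mode $d$, and requires
$$\sum_{d=1}^D k_d\ \ge\ 2R+n+D. \tag{1}$$
This is the inequality of Kruskal (1977) and Sidiropoulos and Bro (2000) for the tensor obtained by stacking the $n$ images, when the subject mode has full k-rank. Derksen (2013) shows that Kruskal's inequality is sharp for unconstrained CANDECOMP/PARAFAC (CP) decompositions. However, a competing multilayer decomposition must respect orthogonality, which (1) does not use.

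Several later results strengthen Kruskal's theorem. Lovitz and Petrov (2023) replace k-ranks by ordinary ranks through a splitting theorem, which is also our main tool. Applied to the stacked tensor without merging modes, their uniqueness criterion still requires (1) with ranks in place of k-ranks. Sivan (2026) gives a polynomial-time decomposition algorithm under their condition, and Wang and Yuan (2026) obtain criteria that exploit nonnegativity. Closest to the present model, Borsoi et al. (2024) prove uniqueness for coupled tensors with common and distinct CP components. They impose no orthogonality, and assume that one observed tensor already has a unique decomposition.

Orthogonality has been used for identification in other settings. Sørensen et al. (2012) treat CP decompositions with an orthonormal factor matrix. Lock et al. (2013) and Shi and Al Kontar (2024) use it to separate shared from individual subspaces when each source supplies many observations. In the multilayer model, a subject supplies one image per modality, no factor matrix need be orthonormal, and the mode responsible for orthogonality may change from one pair of layers to the next.

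In this paper, we find the exact k-rank condition for large groups. Suppose that $n\ge3D^2R^2$ and that any $R$ of the $n$ weight vectors are linearly independent. Then the k-ranks guarantee uniqueness if and only if
$$\sum_{d=1}^D k_d-\max_{1\le d\le D}k_d\ \ge\ R+D-1. \tag{2}$$
Compared with (1), the coefficient of $R$ is halved and the term $n$ disappears, while the largest k-rank no longer counts. When all k-ranks equal $k$, condition (2) allows $R\le(D-1)(k-1)$, whereas (1) requires $R<D(k-1)/2$.

We also solve the problem in which a null set of weights may be excluded. For $R\ge2$ and a group that is large relative to $R$ and the side lengths of the images, the sharp condition becomes $\sum_d\min(k_d,R)\ge R+D$.

Section 2 fixes the model and the assumptions. Section 3 states the main theorems. Section 4 gives examples concerning their hypotheses, and Section 5 discusses what remains open. Section A contains the proofs.

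## 2. Methodology

### 2.1 Notation and Operations

Tensors are real, of order $D\ge2$ and size $p_1\times\cdots\times p_D$. We write $[R]=\{1,\dots,R\}$. A rank-one tensor is an outer product $\mathcal X=x^1\circ\cdots\circ x^D$ of nonzero vectors. The Frobenius inner product of two rank-one tensors is $\langle\mathcal X,\mathcal Y\rangle=\prod_d\langle x^d,y^d\rangle$.

Let $\mathcal X^{-d}$ be the outer product of the factors other than $x^d$, and let $v\circ_d\mathcal X^{-d}$ be the tensor obtained by inserting $v$ in mode $d$. Contraction with a vector $y$ in mode $d$ is the linear map that sends $\mathcal X$ to $\langle y,x^d\rangle\mathcal X^{-d}$.

The k-rank of a matrix is the largest $k$ for which every $k$ columns are linearly independent. We put $\nu_k(t)=(1,t,\dots,t^{k-1})$. Any $k$ values of $\nu_k$ at distinct points are linearly independent.

### 2.2 Basic Framework and Background

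A *multilayer decomposition* of the signals $\Theta_1,\dots,\Theta_N$ is a representation
$$\Theta_i=\sum_{r=1}^R w_{ir}\mathcal B_r+\mathcal S_i,\qquad \langle\mathcal B_r,\mathcal S_i\rangle=0\quad\text{for all } r,i. \tag{3}$$
The population layers $\mathcal B_r=b_r^1\circ\cdots\circ b_r^D$ have rank one, and the individualized layers $\mathcal S_i=s_i^1\circ\cdots\circ s_i^D$ have rank at most one. The weight matrix $W=(w_{ir})$ has rows $w_i$.

A *competitor* is any multilayer decomposition of the same signals with $1\le R'\le R$ population layers. Its ingredients are marked by primes. We call (3) *unique* if every competitor has $R'=R$, the same individualized layers, and the same population layers and weights up to scaling and permutation.

Our assumptions concern a reference group of subjects $1,\dots,n$, where $R\le n\le N$, and integers $1\le k_d\le R+n$. They are not imposed on competitors.

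**(C1)** For each $d$, the matrix $[\,b_1^d\ \cdots\ b_R^d\ \ s_1^d\ \cdots\ s_n^d\,]$ has k-rank at least $k_d$.

**(C2)** Any $R$ of the vectors $w_1,\dots,w_n$ are linearly independent.

The printed statement of Tang, Bi and Qu's Proposition 1 has no condition on the weights. One is needed, since a layer with zero weights leaves no trace in the signals. Full k-rank of the subject mode in the stacked tensor means that every minor of the group's weight matrix is nonzero. Condition (C2) asks this only of the maximal minors.

Orthogonality in (3) means that for each pair $(r,i)$ there is a mode $d$ with $b_r^d\perp s_i^d$. We say that a set of subjects has a *common pattern* if, for each $r$, one such mode serves all subjects in the set.

## 3. Theory

We begin with the sufficient condition.

**Theorem 1.** *Suppose that (3) satisfies (C1), (C2) and (2). Suppose also that either $n\ge3D^2R^2$, or $n\ge4R$ and the reference group has a common pattern. Then the decomposition is unique.*

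The conclusion covers all $N$ subjects, including those outside the reference group. The proof bounds the number of reference subjects on which a competitor can alter the individualized layer. The remaining subjects then determine the span of the population layers.

The next result shows that no vector of k-ranks outside (2) is sufficient, however many subjects are available.

**Theorem 2.** *Let $n\ge R\ge1$, and let $1\le k_d\le R+n$ violate (2). Then there are signals $\Theta_1,\dots,\Theta_n$ with a continuum of multilayer decompositions. Each has $R$ population layers, satisfies (C1) and (C2), and has a common pattern. Any two of them differ in the individualized layer of every subject.*

In the construction, polynomial interpolation allows a rank-one piece of each image to be assigned either to the population or to the individual. The assignments that preserve orthogonality form a circle.

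Together, the two theorems give the best possible constant in a condition of the form (1).

**Corollary 1.** *Let $n\ge3D^2R^2$. The smallest integer $T$ for which (C1), (C2) and $\sum_dk_d\ge T$ always imply uniqueness is $T=2R+n+D-1$.*

For such groups, the right side of (1) can therefore be lowered by exactly one. The larger improvement in (2) is possible because the sum of the k-ranks is the wrong statistic. The extremal example for that sum concentrates most of its k-rank in one mode, where it is of no use.

**Remark 1.** In the multimodality model, $\Theta_i^{(m)}=\sum_rw_{ir}\mathcal B_r^{(m)}+\mathcal S_i$ for $m=1,\dots,M$, with orthogonality in each modality. If one modality satisfies the hypotheses of Theorem 1, it determines $W$ and all $\mathcal S_i$. The other population layers are then determined because $W$ has rank $R$. Conversely, the construction for Theorem 2 works for every $M$ (Section A.4). Thus additional modalities with the same k-ranks do not move the threshold.

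The weights in Theorem 2 are chosen to match the individualized factors. Excluding a null set of weights leads to a second sharp threshold.

**Theorem 3.** *Let $n\ge R\ge2$ and $1\le k_d\le R+n$, and consider the condition*
$$\sum_{d=1}^D\min(k_d,R)\ \ge\ R+D. \tag{4}$$

*(i) Fix layers that satisfy (C1) and the orthogonality in (3). If (4) holds and $n\ge R\sum_dp_d+3$, then the decomposition is unique for Lebesgue-almost every $W$.*

*(ii) If (4) fails, there are layers satisfying (C1) and the orthogonality in (3) for which the decomposition is not unique for any $W$.*

Inequality (4) is Kruskal's condition for the model $\Theta_i=\sum_rw_{ir}\mathcal B_r$ with $W$ of rank $R$. Hence, for generic weights and many subjects, the individualized layers do not raise the threshold. For matrix images with $k_1=k_2=k\ge 2$, condition (4) allows $R\le2k-2$, whereas (2) allows $R\le k-1$.

## 4. Examples

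The first example shows that Theorem 1 needs both orthogonality and a lower bound on the group size.

**Proposition 1.** *Let $1\le k_d\le R+1$ and $\sum_dk_d=2R+D$, so that (2) holds.*

*(i) If orthogonality is deleted from (3), then for every $n\ge R$ there is a decomposition that satisfies (C1) and (C2) and is not unique.*

*(ii) If all $k_d$ are odd and $n=R+1$, there is such a decomposition with orthogonality retained, both for it and for its competitor.*

Orthogonality forces linear dependence among the factors of a large group, so one may ask whether high k-ranks can occur at all. The second example shows that the loss need only be logarithmic in the side length.

**Proposition 2.** *Fix $D\ge2$ and $0<\varepsilon<1$. For all sufficiently large $p$, all $R\le(1-\varepsilon)Dp$ and all $\max(p,R)\le n\le p^3$, there are layers of size $p\times\cdots\times p$ that satisfy the orthogonality in (3) and satisfy (C1) with*
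$$k_1=\cdots=k_D=p-\lceil12\log_Dp\rceil .$$

For images of this size, (1) can hold only if $R<D(p-1)/2$. By Proposition 2, Theorem 1 applies to models with $R=(D-1)p-O(\log p)$, and Theorem 3 applies to models with $R=\lfloor(1-\varepsilon)Dp\rfloor$.

The latter range is close to a limit of the model itself. If every $p$ population factors in each mode are independent, a nonzero $s_i^d$ is orthogonal to at most $p-1$ of them. A nonzero individualized layer then forces $R\le D(p-1)$. This is the counting argument of Bennett et al. (1999) for unextendible product bases.

## 5. Discussion

For large groups, the k-rank theory of the multilayer model has two exact thresholds: (2) for all weights satisfying (C2), and (4) for almost all weights. In both cases the orthogonality constraint supplies information that is lost when the stacked images are treated as an unconstrained CP decomposition.

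Sharpness here concerns what the numbers $k_d$ guarantee, and a particular decomposition may be unique below the thresholds. Also, the k-ranks of a large group may be smaller than those of a pair of subjects. Criteria applied to small groups or to merged modes therefore remain complementary to ours.

Three questions are left open. The first is the smallest group size in Theorem 1, where $R+1$ is insufficient in general and $3D^2R^2$ is sufficient. The second is the threshold for individualized layers of higher rank. The third is a quantitative version for noisy images and approximate orthogonality, since our uniqueness results concern exact signals and exact constraints.

## Supplementary Materials

## A. Proofs

### A.1 Preliminaries

Families of vectors may contain repetitions. A finite family of at least two nonzero vectors is *connected* if it cannot be partitioned into two nonempty subfamilies whose spans intersect only in zero. A *circuit* is a minimal linearly dependent family. A circuit of nonzero vectors is connected, and so is the union of two connected families with a common member.

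**Splitting theorem** (Lovitz and Petrov, 2023, Theorem 4). *Let $E$ be a connected family of rank-one tensors whose mode-$d$ factors span a space of dimension $h_d$. Then*
$$\dim\operatorname{span}E\ \ge\ 1+\sum_d(h_d-1). \tag{5}$$

For tensors of order one, (5) holds trivially.

Put $\kappa_d=k_d-1$ and $K=\sum_d\kappa_d$. Condition (2) is equivalent to
$$K-\kappa_d\ge R\qquad\text{for every }d. \tag{6}$$
It implies that $K\ge R$ and that at least two $\kappa_d$ are positive.

Let $g(q)=\sum_d\min(\kappa_d,q-1)$. By considering whether some $\kappa_d$ is at least $q-1$, we obtain for $q\ge2$
$$g(q)\ge\min(K,q-1),\qquad\text{and}\qquad g(q)\ge\min(K,q)\ \text{ if two }\kappa_d\text{ are positive}. \tag{7}$$

The following facts are known (Sidiropoulos and Bro, 2000; Lovitz and Petrov, 2023). We include their short derivation.

**Lemma 1.** *Consider a family of rank-one tensors in which any $k_d$ or fewer mode-$d$ factors are independent, for each $d$.*

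*(i) Any $K+1$ or fewer members are independent.*

*(ii) If two $\kappa_d$ are positive, every rank-one tensor in the span of $K$ or fewer members is a multiple of one of them.*

*Proof.* By (5) and (7), a circuit of size $q$ satisfies $q-1\ge1+\min(K,q-1)$. Hence $q\ge K+2$, which proves (i).

Suppose that a rank-one tensor is a combination of $q$ members with nonzero coefficients, where $2\le q\le K$. Together with these members it forms a circuit of dimension $q$. Then (5) and (7) give $q\ge1+g(q)\ge1+q$, a contradiction. ∎

Under (C1) and (6), part (i) applied to the modes other than $d$ shows that
$$\text{any }R+1\text{ of the tensors }\mathcal S_1^{-d},\dots,\mathcal S_n^{-d}\text{ are independent.} \tag{8}$$

Write $L=\operatorname{span}\{\mathcal B_r\}$ and $L'=\operatorname{span}\{\mathcal B'_r\}$.

**Lemma 2.** *Assume (C1), that $K\ge R$, and that two $\kappa_d$ are positive. Then a competitor with $L\subseteq L'$ agrees with (3) up to scaling and permutation.*

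*Proof.* By Lemma 1(i), $\dim L=R$. Hence $L'=L$, $R'=R$, and the $\mathcal B'_r$ form a basis of $L$. By Lemma 1(ii), this basis is a rescaled permutation of the $\mathcal B_r$. For every $i\le N$, both $\mathcal S_i$ and $\mathcal S'_i$ equal the orthogonal projection of $\Theta_i$ onto $L^\perp$. The weights then agree as well. ∎

### A.2 Two Counting Lemmas

The first lemma limits the number of subjects whose layers can be moved, within rank at most one, along a space spanned by $R$ rank-one tensors.

**Lemma 3.** *Assume (C1) and (6). Let $V$ be spanned by at most $R$ rank-one tensors, and let $I\subseteq[n]$. Suppose that for each $i\in I$ there is a tensor $\mathcal T_i$ of rank at most one with $0\ne\mathcal S_i-\mathcal T_i\in V$. Then $|I|\le2R$.*

*Proof.* We may assume $V\ne0$. Only the individualized factors in (C1) will be used, and (6) persists when $R$ decreases. So we may assume that $V$ has a basis of $R$ rank-one tensors $\mathcal C_1,\dots,\mathcal C_R$. Let $H_d$ be the span of their mode-$d$ factors.

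*Case 1: $\dim H_d<k_d$ for some $d$.* By (C1), at most $\dim H_d\le R$ subjects have $s_i^d\in H_d$.

For any other $i\in I$, choose $y\perp H_d$ with $\langle y,s_i^d\rangle\ne0$. Contraction with $y$ in mode $d$ annihilates $\mathcal S_i-\mathcal T_i$ but not $\mathcal S_i$. Hence $\mathcal T_i\ne0$ and $\mathcal T_i^{-d}$ is a multiple of $\mathcal S_i^{-d}$. It follows that $\mathcal S_i-\mathcal T_i=u_i\circ_d\mathcal S_i^{-d}$ with $u_i\ne0$. By (8), any $R+1$ such differences would be independent. They lie in $V$, so there are at most $R$ of them. Thus $|I|\le2R$.

*Case 2: $\dim H_d\ge k_d$ for every $d$.* Order the modes so that $k=k_1$ is the largest of the $k_d$. Then $k\le R$. By (6), at least two of $\kappa_2,\dots,\kappa_D$ are positive, and in particular $k\ge2$.

Whenever $\mathcal S_i\in V$, replace $\mathcal T_i$ by zero, which preserves the hypothesis. Let $J_i\ne\emptyset$ be the support of $\mathcal S_i-\mathcal T_i$ in the basis $(\mathcal C_r)$. Let $E_i$ consist of $\mathcal S_i$, of $\mathcal T_i$ if it is nonzero, and of the $\mathcal C_r$ with $r\in J_i$. Up to scaling, this family has exactly one linear relation, and the relation involves every member. So $E_i$ is a circuit.

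Call a nonempty set $Q\subseteq I$ *linked* if the graph on $Q$ that joins $i$ and $j$ when $J_i\cap J_j\ne\emptyset$ is connected. Put $J_Q=\bigcup_{i\in Q}J_i$. For linked $Q$, the family $\bigcup_{i\in Q}E_i$ is connected and spans at most $|J_Q|+|Q|$ dimensions. By (5), its mode dimensions $h_d$ satisfy
$$\sum_d(h_d-1)\le|J_Q|+|Q|-1. \tag{9}$$
We draw two consequences for a linked set $Q$ of size $q$.

(a) If $J_Q=[R]$, then $h_d\ge\dim H_d\ge k_d$. Hence $R+k-1\le K\le R+q-1$, so $q\ge k$.

(b) If $q\le k$, then $h_d\ge\min(k_d,q)$ by (C1). Mode 1 contributes at least $q-1$ to (9), so
$$|J_Q|\ge\sum_{d\ge2}\min(\kappa_d,q-1).$$
For $q=k$, the right side is $K-\kappa_1\ge R$, so $J_Q=[R]$. For $2\le q<k$, it is at least $q$, by (7) applied to modes $2,\dots,D$. The bound $|J_Q|\ge q$ is trivial for $q=1$.

Every linked set of size at least $k$ contains a linked set of size $k$. Therefore a linked set has $J_Q=[R]$ exactly when $|Q|\ge k$, and otherwise it has $|Q|\le|J_Q|$.

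Partition the subjects with $1\notin J_i$ into maximal linked sets. The corresponding sets $J_Q$ are disjoint subsets of $[R]\setminus\{1\}$. So there are at most $R-1$ such subjects.

Let $m$ be the number of subjects with $1\in J_i$. Every nonempty set of these subjects is linked. If $m<k$, then $m\le R$. Suppose that $m\ge k$. For each $(k-1)$-element subset $Q$, the set $J_Q$ misses some index of $[R]$. Two different subsets cannot miss the same index, because their union has at least $k$ elements. Hence $m\le\binom m{k-1}\le R$. Altogether, $|I|\le2R-1$ in this case. ∎

Given a competitor, call a subject $i\le n$ *discordant* if $\mathcal S'_i\ne\mathcal S_i$.

**Lemma 4.** *Assume (C1) and (6). Then a set $I$ of discordant subjects with a common pattern has at most $3R$ elements.*

*Proof.* Let $P_d$ be the orthogonal projection onto $\operatorname{span}\{s_i^d:i\in I\}$, and let $P=P_1\otimes\cdots\otimes P_D$. The common pattern gives $P\mathcal B_r=0$ for every $r$, while $P\mathcal S_i=\mathcal S_i$ for $i\in I$. Applying $P$ to the two decompositions yields
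$$\mathcal S_i-P\mathcal S'_i=\sum_rw'_{ir}\,P\mathcal B'_r,\qquad i\in I.$$
The tensors $P\mathcal S'_i$ and $P\mathcal B'_r$ have rank at most one. By Lemma 3, all but at most $2R$ subjects of $I$ satisfy $P\mathcal S'_i=\mathcal S_i$.

Suppose that a set $Q\subseteq I$ of $R+1$ subjects satisfies this identity. After rescaling the factors of $\mathcal S_i'$, we can write $s_i'^{\,d}=s_i^d+v_i^d$ with $P_dv_i^d=0$ for $i\in Q$. Choose scalars $a_i$, not all zero, with $\sum_{i\in Q}a_iw_i=0$. Put
$$\mathcal X=\sum_{i\in Q}a_i\mathcal S_i,\qquad\mathcal X'=\sum_{i\in Q}a_i\mathcal S'_i .$$
Then $\mathcal X=\sum_{i\in Q}a_i\Theta_i$. By the competitor's orthogonality, $\mathcal X'$ is the orthogonal projection of $\mathcal X$ onto $L'^\perp$. Since also $\mathcal X=P\mathcal X'$, we have $\|\mathcal X'\|\le\|P\mathcal X'\|$, and therefore $\mathcal X'=P\mathcal X'$.

Now apply $\mathrm{Id}-P_d$ in mode $d$ and $P_e$ in every other mode $e$. This map annihilates $\mathcal X'$, so
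$$\sum_{i\in Q}a_i\,v_i^d\circ_d\mathcal S_i^{-d}=0 .$$
By (8), $a_iv_i^d=0$ for all $i\in Q$ and all $d$. A subject with $a_i\ne0$ thus has $\mathcal S'_i=\mathcal S_i$, contrary to discordance. Hence $|I|\le2R+R$. ∎

### A.3 Proof of Theorem 1

Fix a competitor. It suffices to find $R$ reference subjects that are not discordant. For each of them $\sum_rw_{ir}\mathcal B_r\in L'$, so (C2) gives $L\subseteq L'$, and Lemma 2 applies. If the group has a common pattern and $n\ge4R$, Lemma 4 supplies these subjects.

Now let $n\ge3D^2R^2$. Replace each $k_d$ by $\min(k_d,R+1)$, which preserves (C1) and (6). We show that, after a bounded number of deletions, the discordant subjects are covered by $D$ sets that each have a common pattern.

*Step 1: a dimension bound.* For a mode $e$, let $U_e$ be the span of all $\mathcal B_r^{-e}$ and all $\mathcal B_r'^{\,-e}$. We claim that
$$\dim U_e\le2R+1-\kappa_e. \tag{10}$$

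By (C2), each column of the group's weight matrix has at most $R-1$ zeros. Since $n>R(R-1)$, some subject $i$ has $w_{ir}\ne0$ for every $r$. Let $j$ be the number of nonzero entries of $w'_i$.

Subtract the two decompositions of $\Theta_i$, omit the zero terms, and matricize along mode $e$. This gives $A\Lambda Z^{T}=0$, where $\Lambda$ is an invertible diagonal matrix of order at most $R+j+2$. The columns of $A$ are the mode-$e$ factors of the terms, and the columns of $Z$ are the vectorized products of their other factors.

The matrix $A$ contains $b_1^e,\dots,b_R^e,s_i^e$, so its rank is at least $k_e$. Sylvester's rank inequality gives $\operatorname{rank}Z\le R+j+2-k_e$. At most $R-j$ generators of $U_e$ are absent from $Z$, and (10) follows.

*Step 2: covering the discordant subjects.* Let $I_e$ be the set of discordant subjects with $\mathcal S_i^{-e}\in U_e$. We claim that every discordant subject belongs to some $I_e$.

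Since $\mathcal S_i-\mathcal S'_i\in L+L'$, every mode-$e$ contraction of this difference lies in $U_e$. If $\mathcal S'_i$ is a multiple of $\mathcal S_i$, the difference is a nonzero multiple of $\mathcal S_i$, and any $e$ will do. Otherwise, choose a mode $e$ in which the two factors are not parallel. Contracting with a vector orthogonal to $s_i'^{\,e}$ but not to $s_i^e$ gives $\mathcal S_i^{-e}\in U_e$.

*Step 3: a dichotomy.* Fix $e$. For $r\in[R]$ and $d\ne e$, put
$$I^0_{rd}=\{i\in I_e:\ s_i^d\perp b_r^d\},\qquad I^1_{rd}=I_e\setminus I^0_{rd}.$$
We claim that one of these two sets has at most $2R$ elements.

Suppose that both have at least $2R+1$. Consider contraction with $b_r^d$ in mode $d$ as a linear map on $U_e$. Its kernel contains $\mathcal S_i^{-e}$ for $i\in I^0_{rd}$. For $i\in I^1_{rd}$, its image contains the product of the factors of $\mathcal S_i$ outside modes $d$ and $e$. When $D=2$, this product is the scalar 1. By Lemma 1(i),
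$$\dim U_e\ge\min(2R+1,\ K-\kappa_e+1)+\min(2R+1,\ K-\kappa_e-\kappa_d+1).$$
Both minima are positive, so by (10) neither equals $2R+1$. Comparison with (10) now gives $(K-\kappa_e)+(K-\kappa_d)\le2R-1$, which contradicts (6).

*Step 4: counting.* For each $r$, delete subjects from $I_e$ as follows.

- If $|I^1_{rd}|\le2R$ for some $d\ne e$, choose one such $d$ and delete $I^1_{rd}$. Every remaining subject has $s_i^d\perp b_r^d$.
- Otherwise, delete $I^0_{rd}$ for all $d\ne e$. By Step 3, this removes at most $2R(D-1)$ subjects. Since $\mathcal S_i\perp\mathcal B_r$, every remaining subject has $s_i^e\perp b_r^e$.

After at most $2(D-1)R^2$ deletions, the rest of $I_e$ has a common pattern. By Lemma 4, $|I_e|\le2(D-1)R^2+3R$. The number of discordant subjects is therefore at most
$$2D(D-1)R^2+3DR\ \le\ 2D^2R^2+DR\ \le\ 3D^2R^2-R .$$
So at least $R$ reference subjects are not discordant. ∎

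### A.4 Proofs of Theorem 2 and Corollary 1

Order the modes so that $k_1$ is largest. Since (2) fails, the entries of
$$\mathcal Z(t)=\nu_{k_2}(t)\circ\cdots\circ\nu_{k_D}(t)$$
are polynomials of degree at most $R-1$. Choose distinct real numbers $x_1,\dots,x_R,t_1,\dots,t_n$, and set
$$w_{ir}=\prod_{l\ne r}\frac{t_i-x_l}{x_r-x_l}.$$
Lagrange interpolation gives $\sum_rw_{ir}\mathcal Z(x_r)=\mathcal Z(t_i)$. Up to nonzero row and column scalings, $W$ is the Cauchy matrix with entries $1/(t_i-x_r)$. All its minors are nonzero, so (C2) holds.

For $\phi\in[0,2\pi)$, let
$$a_\phi=(1+\cos\phi,\ \sin\phi),\qquad c_\phi=(1-\cos\phi,\ -\sin\phi).$$
Then $a_\phi\perp c_\phi$ and $a_\phi+c_\phi=(2,0)$. Take the first mode to be $\mathbb R^2\oplus\mathbb R^{k_1}\oplus\mathbb R^{k_1}$, and define
$$\mathcal B_r=\big(a_\phi,\ \nu_{k_1}(x_r),\ 0\big)\circ\mathcal Z(x_r),\qquad
\mathcal S_i=\big(c_\phi,\ 0,\ \nu_{k_1}(t_i)\big)\circ\mathcal Z(t_i).$$
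Every $\mathcal B_r$ is orthogonal to every $\mathcal S_i$ in mode 1, so there is a common pattern. The factor matrices in modes $d\ge2$ are Vandermonde matrices. In mode 1, deleting the first two coordinates leaves a block diagonal matrix with two Vandermonde blocks of $k_1$ rows each. Hence (C1) holds.

By the interpolation identity,
$$\Theta_i=\big((2,0),\ 0,\ \nu_{k_1}(t_i)\big)\circ\mathcal Z(t_i)+\sum_rw_{ir}\big(0,\ \nu_{k_1}(x_r),\ 0\big)\circ\mathcal Z(x_r).$$
This does not depend on $\phi$, whereas different values of $\phi$ give different $\mathcal S_i$ for every $i$. Theorem 2 follows.

For $M$ modalities, define $\mathcal B_r^{(m)}$ by replacing $\nu_{k_1}(x_r)$ with $m\,\nu_{k_1}(x_r)$. The same calculation applies to each modality.

For the corollary, recall that $\max_dk_d\le R+n$. So $\sum_dk_d\ge2R+n+D-1$ implies (2), and Theorem 1 applies. On the other hand, the vector $(R+n,R,1,\dots,1)$ has sum $2R+n+D-2$ and violates (2), so Theorem 2 applies to it. ∎

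### A.5 Proof of Theorem 3

*Part (i).* Replace each $k_d$ by $\min(k_d,R)$. Then $K\ge R$ and every $\kappa_d\le R-1$. So two of the $\kappa_d$ are positive, say $\kappa_1$ and $\kappa_2$. By Lemma 2, it suffices to exclude competitors with $L\not\subseteq L'$.

Fix a space $L'$ spanned by at most $R$ rank-one tensors with $L\not\subseteq L'$. Let $\Pi$ be the orthogonal projection onto $L'^\perp$. A competitor with this population space has $\mathcal S'_i=\Pi\Theta_i$. Call a subject $i\le n$ *free* if $\Pi(\mathcal S_i+\mathcal Y)$ has rank at most one for every $\mathcal Y\in L$.

*Claim: at most $2R+2$ subjects are free.*

Choose a nonzero $\mathcal T\in\Pi L$. The tensors of rank at most one form a closed set that is invariant under scaling. So for a free subject, every element of the linear space $\Pi(\mathbb R\mathcal S_i+L)$ has rank at most one. In particular, $\mathcal T=t^1\circ\cdots\circ t^D$.

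If two rank-one tensors have nonparallel factors in two modes, their sum has a matricization of rank two. Hence every nonzero element of $\Pi(\mathbb R\mathcal S_i+L)$ shares a factor with $\mathcal T$ in mode 1 or in mode 2.

Let $\pi_e$ act in mode $e$ as the orthogonal projection onto $(t^e)^\perp$, and as the identity in the other modes. Then $\Pi(\mathbb R\mathcal S_i+L)$ lies in $\ker\pi_1\cup\ker\pi_2$, and therefore in one of the two kernels. Consequently
$$\pi_e(\mathbb R\mathcal S_i+L)\subseteq\pi_eL'\qquad\text{for some }e\in\{1,2\}.$$

If the claim fails, some $R+2$ free subjects share a value of $e$. Apply $\pi_e$ to their individualized layers and to the $R$ population layers. Since $k_e\ge2$, at most one image vanishes. The nonzero images form a family $E$ of rank-one tensors that spans at most $R$ dimensions. Its members come from at least one population layer and at least $R+1$ subjects.

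For any subfamily, $\pi_e$ lowers the mode-$e$ dimension by at most one and preserves the other mode dimensions. By (5) and (7), a circuit of size $q$ in $E$ thus satisfies $q-1\ge g(q)\ge\min(K,q)$. This forces $q\ge K+1\ge R+1$. So every $R+1$ members of $E$ form a circuit, and $E$ is connected.

Let $H_d$ be the span of the mode-$d$ factors of the members of $E$ before projection. By (5), $\sum_d(\dim H_d-1)\le R$. Since $\dim H_d\ge k_d$ and $K\ge R$, we conclude that $\dim H_d=k_d$ for all $d$ and that $K=R$.

Take a population layer $\mathcal B_r$ represented in $E$. As $b_r^d\in H_d$, the space $H_d\cap(b_r^d)^\perp$ has dimension $\kappa_d$. By (C1), it contains at most $\kappa_d$ of the vectors $s_i^d$. Hence at most $K=R$ of the subjects represented in $E$ have $\mathcal S_i\perp\mathcal B_r$. This contradicts (3) and proves the claim.

It remains to count dimensions. We use the standard facts on dimensions of fibers and projections of semialgebraic sets (Bochnak, Coste and Roy, 1998).

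Parametrize $L'$ by $R$ rank-one tensors with unit factors, allowing repetitions. This parameter space has dimension $R\sum_d(p_d-1)$. Let $\Omega$ be the set of pairs consisting of such a parameter and a point $(w_1,\dots,w_n)\in\mathbb R^{nR}$, for which $L\not\subseteq L'$ and $\Pi\Theta_i$ has rank at most one for all $i\le n$. This set is semialgebraic.

For a fixed parameter, each subject that is not free has $w_i$ confined to a proper algebraic subset of $\mathbb R^R$. By the claim and $D\ge2$,
$$\dim\Omega\le R\sum_d(p_d-1)+nR-(n-2R-2)\le nR-n+R\sum_dp_d+2<nR .$$
The projection of $\Omega$ onto the weights is therefore a null set. Outside it, every competitor has $L\subseteq L'$.

*Part (ii).* Put $l_d=\min(k_d,R)$, and choose distinct real numbers $x_r,x'_r,t_i$. Let $\mathcal B(x)$ have mode-$d$ factor $(\nu_{l_d}(x),0)\in\mathbb R^{l_d}\oplus\mathbb R^{k_d}$. Set $\mathcal B_r=\mathcal B(x_r)$ and $s_i^d=(0,\nu_{k_d}(t_i))$. Then (C1) holds, and every $\mathcal B(x)$ is orthogonal to every $\mathcal S_i$.

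Since (4) fails, $\mathcal B(x)$ has degree at most $R-1$ in $x$. By interpolation, each $\mathcal B(x_r)$ is a combination of $\mathcal B(x'_1),\dots,\mathcal B(x'_R)$. This gives a competitor for every $W$. If some $l_d\ge2$, its population layers are not multiples of the original ones. If all $l_d=1$, the original layers coincide, and there is a competitor with $R'=1<R$. ∎

### A.6 Proof of Proposition 1

We use linear relations among points on a curve of rank-one tensors, in the spirit of Derksen (2013). Suppose that curves $\gamma_1,\dots,\gamma_D$ have the following two properties:

- any $k_d$ values of $\gamma_d$ at distinct parameters are independent;
- the values of $\Gamma=\gamma_1\circ\cdots\circ\gamma_D$ span at most $2R+1$ dimensions.

Since $K=2R$, Lemma 1(i) shows that any $2R+1$ values of $\Gamma$ at distinct parameters are independent. Hence any $2R+2$ of them form a circuit. For distinct parameters $x_r,x'_r,t_i,t'$, we obtain two different decompositions
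$$\Theta_i=\sum_rw_{ir}\Gamma(x_r)+\Gamma(t_i)=\sum_rw'_{ir}\Gamma(x'_r)+u_i\Gamma(t'). \tag{11}$$
The first satisfies (C1). To check (C2), suppose that $\sum_{i\in Q}a_iw_i=0$ with $|Q|=R$. Then (11) gives a relation among the $2R+1$ tensors $\Gamma(t_i)$ for $i\in Q$, $\Gamma(x'_r)$ for $r\in[R]$, and $\Gamma(t')$. So all $a_i$ vanish.

For (i), take $\gamma_d=\nu_{k_d}$.

For (ii), let $\delta=1/(R+1)$ and $\alpha_j=(j-\tfrac12)\delta$ for $j\in[R]$. Partition $[R]$ into sets $F_d$ of sizes $f_d=\kappa_d/2$, and write
$$G_d(\theta)=\prod_{j\in F_d}(\cos\theta+\cos\alpha_j)=\sum_{l=0}^{f_d}c_{dl}\cos l\theta .$$
Each factor is a Laurent polynomial in $e^{\mathrm i\theta}$ with three positive coefficients, so every $c_{dl}$ is positive. For $\theta\in[0,2\pi)$, let $\gamma_d(\theta)\in\mathbb R^{k_d}$ have the coordinates
$$\sqrt{c_{d0}},\qquad\sqrt{c_{dl}}\cos l\theta,\qquad\sqrt{c_{dl}}\sin l\theta\qquad(1\le l\le f_d).$$
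The first required property is trigonometric interpolation. The second holds because the entries of $\Gamma$ are trigonometric polynomials of degree at most $R$. Moreover,
$$\langle\Gamma(x),\Gamma(t)\rangle=\prod_dG_d(t-x)=\prod_{j=1}^R\big(\cos(t-x)+\cos\alpha_j\big),$$
which vanishes when $t-x=\pi\pm\alpha_j$.

Take
$$x_r=r\delta,\qquad t_i=\pi+(i-\tfrac12)\delta,\qquad x'_r=x_r+\delta/4,\qquad t'=t_1+\delta/4 .$$
For $r\le R$ and $i\le R+1$ these parameters are distinct. Each of the differences $t_i-x_r$ and $t'-x'_r$ has the form $\pi\pm\alpha_j$ with $j\in[R]$. Both decompositions in (11) therefore satisfy orthogonality. ∎

### A.7 Proof of Proposition 2

Let $k=p-\lceil12\log_Dp\rceil$. Assign to each pair $(i,r)$ an independent, uniformly random mode. Let $A_{id}$ be the set of indices $r$ for which $(i,r)$ receives mode $d$. We first show that, with probability tending to one,
$$\Big|\bigcap_{i\in Q}A_{id}\Big|\le p-|Q|\qquad\text{for all }d\text{ and all }Q\subseteq[n]\text{ with }1\le|Q|\le k. \tag{12}$$

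By Hoeffding's inequality, all the sets $A_{id}$ have size at most $(1-\varepsilon/2)p$, except with probability at most $nD\exp\{-\varepsilon^2p/(2D)\}$. This gives (12) for $|Q|\le\varepsilon p/2$.

For $\varepsilon p/2<j\le k$, put $m=p-j+1$. Then $n\le p^3\le D^{m/4}$, and $R\le D^{j/4}$ for large $p$. The probability that (12) fails for some set of size $j$ is at most
$$D\,n^jR^mD^{-jm}\le D^{1-jm/2}\le D^{1-\varepsilon p/4}.$$
The sum of these bounds over $j\le p$ tends to zero. We may therefore fix an assignment that satisfies (12).

We now construct the factors in one mode and suppress the index $d$. For vectors $b_r,y_i\in\mathbb R^p$, let $s_i$ be the orthogonal projection of $y_i$ onto $\{b_r:r\in A_i\}^\perp$. This is given by a rational function of $(b,y)$, defined whenever the $b_r$ with $r\in A_i$ are independent.

Fix $Q\subseteq[n]$ and $J\subseteq[R]$ with $|Q|+|J|=k$. It suffices to show that the Gram determinant of $\{s_i\}_{i\in Q}\cup\{b_r\}_{r\in J}$ is a nonzero rational function. A generic $(b,y)$ then works for all the finitely many pairs $(Q,J)$ at once.

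We exhibit a point where this determinant is defined and nonzero, using a Hall argument familiar from codes with prescribed zeros (Dau et al., 2013). Identify $Q$ with a set of coordinates of $\mathbb R^p$. For $i\in Q$, let $y_i$ be the $i$th coordinate vector, and set the $i$th entry of $b_r$ to zero whenever $r\in A_i$. Choose all other entries of the $b_r$ generically.

Let $F\subseteq[R]$ with $1\le|F|\le p$. Let $Q'\subseteq Q$ be the set of coordinates at which every $b_r$ with $r\in F$ is forced to vanish. Then $|F|\le p-|Q'|$. This is trivial if $Q'$ is empty, and otherwise follows from (12), since $F\subseteq\bigcap_{i\in Q'}A_i$. By Hall's theorem, any $p$ or fewer of the $b_r$ can be matched to distinct coordinates at which their entries are unconstrained. They are therefore independent.

At this point the rational formulas for $s_i$ with $i\in Q$ are defined and give $s_i=y_i$. The $b_r$ with $r\in J$ are generic on the $p-|Q|\ge|J|$ coordinates outside $Q$. So the $k$ vectors are independent, as required.

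Carrying out the construction in every mode gives (C1). Each pair $(i,r)$ is orthogonal in its assigned mode, which gives the orthogonality in (3). ∎
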